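# A SHORT PROOF OF THE ITERATION BOUND FOR AN INFEASIBLE FULL NT-STEP METHOD FOR CIRCULAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the iteration bound of Kheirfam and Wang for their infeasible full Nesterov–Todd step method over a product of $N$ circular cones. The constraint matrix is assumed to have full row rank, and the method starts from $x=s=\xi e$, where $x^*+s^*\preceq\xi e$ for some optimal pair with zero duality gap. With update parameter $1/(20N)$, it reduces an initial error $M$ to $\epsilon<M$ within $\lceil 20N\log(M/\epsilon)\rceil$ iterations. The proof compares the scaled new iterates, in the order of the cone, with two commuting elements $e+q$ and $e-q$. This comparison replaces the eigenvalue inequalities for Jordan products and the continuity argument of the original analysis.

*Mathematics Subject Classification.* 90C51.

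*Key words and phrases.* Circular cone, infeasible interior-point method, Nesterov–Todd step, Euclidean Jordan algebra.

## 1. Introduction

Circular optimization (CO) is linear optimization over a product of circular cones. For angles $\theta_1,\dots,\theta_N\in(0,\pi/2)$, let
$$K=Q^{n_1}_{\theta_1}\times\cdots\times Q^{n_N}_{\theta_N}\subseteq\mathbb R^n,\qquad Q^{n_j}_{\theta_j}=\{(x_0;\bar x)\in\mathbb R^{n_j}:\ x_0\ge\cot(\theta_j)\|\bar x\|_2\}.$$
Let $I_\theta$ be block diagonal with blocks $\operatorname{diag}(1,\cot(\theta_j)I_{n_j-1})$. Given $b\in\mathbb R^m$, $c\in\mathbb R^n$ and $A\in\mathbb R^{m\times n}$ of rank $m$, put $\mathcal Ax:=AI_\theta^2x$. The primal and dual problems are
$$\min\{c^TI_\theta^2x:\ \mathcal Ax=b,\ x\in K\},\tag{P}$$
$$\max\{b^Ty:\ A^Ty+s=c,\ s\in K\}.\tag{D}$$

Primal-dual interior-point methods for self-scaled cones, which include $K$, go back to Nesterov and Todd (NT) [11, 12]. Roos [15] introduced an infeasible method for linear optimization that takes only full steps, and Gu, Zangiabadi and Roos [5] carried it over to symmetric cones. These methods follow each feasibility step by centering steps. Roos [16] later removed the centering steps, and Kheirfam [6] did so for symmetric cones. Full-step infeasible methods are still being developed; see Lee and Yun [9] for complementarity problems.

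The work closest to ours is that of Kheirfam and Wang [8], who stated the bound $20N\log(M/\epsilon)$ for the one-step method on CO. Their proof studies the Jordan product of the scaled new iterates. It obtains interiority from a determinant inequality and continuity. It then reaches the new proximity through a similarity relation and three norm and eigenvalue inequalities taken from [7, 14]. A separate computation bounds $\operatorname{tr}(w^2+w^{-2})$ for the scaling point $w$.

We prove their theorem (Theorem 4.5 below), for the same algorithm and with the same constant, without these tools. The scaled new iterates have the form $h+q$ and $h-q$, where $h\succeq e$ by the arithmetic-geometric mean inequality. They therefore dominate $e+q$ and $e-q$. This gives interiority at once when $\|q\|<1$. Since inversion reverses the order, it also bounds the new proximity by a sum over the eigenvalues of $q$. It remains only to bound $\|q\|$ and run one induction.

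Several ingredients are borrowed. The use of the sum and difference of the scaled directions is classical [2, 17]. The two inner products in formula (6) are those of the gradient proximity measure of [12], and their combination in (6) is the divergence used by Permenter [13]. Lemma 4.2, and the shift of the directions by the optimal solution in Lemma 4.3, are standard in infeasible methods [10, 15, 5]. We have not found the order comparison of Lemma 4.1 in earlier work.

Section 2 lists the algebraic facts that we use, and Section 3 describes the algorithm. The proof occupies Section 4, and Section 5 concludes.

## 2. Euclidean Jordan algebra

On a block with angle $\theta$, define
$$x\circ s=\big(x_0s_0+\cot^2(\theta)\,\bar x^T\bar s;\ x_0\bar s+s_0\bar x\big),\qquad e=(1;0),$$
and extend these definitions blockwise to $\mathbb R^n$ (see [1]). The map $x\mapsto I_\theta x$ identifies this algebra with the usual Euclidean Jordan algebra of a product of second-order cones. Each block of $x$ has the two eigenvalues $x_0\pm\cot(\theta)\|\bar x\|_2$. Thus $x$ has
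$$r:=2N$$
eigenvalues $\lambda_i(x)$, and $\operatorname{tr}(x)$ denotes their sum. We use the inner product and norm
$$\langle x,s\rangle:=\operatorname{tr}(x\circ s)=2x^TI_\theta^2s,\qquad \|x\|^2:=\langle x,x\rangle=\sum_i\lambda_i(x)^2.$$
Functions of $x$, such as $x^{-1}$ and $x^{1/2}$, are defined by acting on the eigenvalues, and $\langle\varphi(x),\psi(x)\rangle=\sum_i\varphi(\lambda_i(x))\psi(\lambda_i(x))$.

We write $x\succeq s$ if $x-s\in K$, and $x\succ s$ if $x-s\in\operatorname{int}K$. Then $x\succeq0$ (respectively $x\succ0$) means that all eigenvalues of $x$ are nonnegative (respectively positive). In particular,
$$u+u^{-1}\succeq2e\quad\text{for }u\succ0,\qquad\qquad\|u\|\le\operatorname{tr}(u)\quad\text{for }u\succeq0.\tag{1}$$

Let $P(u)z:=2u\circ(u\circ z)-u^2\circ z$ be the quadratic representation. We quote three standard facts: the first two from [3, Chapters II and III], and the third from [11, 4].

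- **(F1)** If $u,z\succeq0$, then $\langle u,z\rangle\ge0$.
- **(F2)** For $u\succ0$, the map $P(u)$ is self-adjoint and maps $K$ onto $K$. It satisfies $P(u)e=u^2$, $P(u)^{-1}=P(u^{-1})$ and $P(u^{1/2})^2=P(u)$. Moreover, $(P(u)z)^{-1}=P(u^{-1})z^{-1}$ for $z\succ0$.
- **(F3)** For $x,s\succ0$ there is a unique $w\succ0$, the NT-scaling point, with $P(w)s=x$.

**Lemma 2.1.** *(i) If $0\preceq u\preceq\hat u$ and $0\preceq z\preceq\hat z$, then $\langle u,z\rangle\le\langle\hat u,\hat z\rangle$.*

*(ii) If $0\prec u\preceq\hat u$, then $\hat u^{-1}\preceq u^{-1}$.*

*Proof.* Part (i) is (F1) applied twice. For (ii), we have $P(u^{-1/2})\hat u\succeq P(u^{-1/2})u=e$. Hence its inverse satisfies $P(u^{1/2})\hat u^{-1}\preceq e$. Now apply $P(u^{-1/2})$. $\square$

## 3. An infeasible algorithm

### 3.1. The perturbed problems

Let $(x^*,y^*,s^*)$ be an optimal solution of (P) and (D), and let $\xi>0$ satisfy
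$$x^*+s^*\preceq\xi e.$$
Throughout, *optimal* means feasible with zero duality gap, so that $\langle x^*,s^*\rangle=0$. This is also the meaning in [8], where it is used in the proof of Lemma 4.7.

The starting point is $(x^0,y^0,s^0)=(\xi e,0,\xi e)$, with residuals $r_p^0=b-\mathcal Ax^0$ and $r_d^0=c-A^Ty^0-s^0$. For $0<\nu\le1$, the perturbed problems have the constraints
$$b-\mathcal Ax=\nu r_p^0,\qquad c-A^Ty-s=\nu r_d^0,\qquad x,s\in K,\tag{2}$$
and the associated barrier parameter is $\mu=\nu\xi^2$. Since $\langle x,A^Ty\rangle=2y^T\mathcal Ax$,
$$\ker\mathcal A\ \perp\ \operatorname{range}A^T.\tag{3}$$

### 3.2. The algorithm

Let $x,s\succ0$ have scaling point $w$. For $\mu>0$, define the order-preserving maps
$$T=\mu^{-1/2}P(w^{-1/2}),\qquad S=\mu^{-1/2}P(w^{1/2}).$$
By (F2) and (F3), the vector $v:=Tx$ equals $Ss$, and
$$\langle Tu,Sz\rangle=\langle u,z\rangle/\mu\qquad\text{for all }u,z.\tag{4}$$
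For $u,z\succ0$ we have $(Tu)^{-1}=\mu Su^{-1}$ and $(Sz)^{-1}=\mu Tz^{-1}$, so
$$\langle(Tu)^{-1},(Sz)^{-1}\rangle=\mu\langle u^{-1},z^{-1}\rangle.\tag{5}$$
The proximity measure is $\delta(x,s;\mu):=\frac12\|v^{-1}-v\|$. Expanding the square gives
$$4\delta(x,s;\mu)^2=\langle x,s\rangle/\mu+\mu\langle x^{-1},s^{-1}\rangle-2r.\tag{6}$$

With an update parameter $\beta\in(0,1)$, the search direction is defined by
$$\mathcal A\Delta x=\beta\nu r_p^0,\qquad A^T\Delta y+\Delta s=\beta\nu r_d^0,\qquad \Delta x+P(w)\Delta s=(1-\beta)\mu s^{-1}-x.\tag{7}$$
This is system (7) of [8] in unscaled variables. It has a unique solution. Indeed, for the homogeneous system, (3) gives $\|P(w^{1/2})\Delta s\|^2=-\langle\Delta x,\Delta s\rangle=0$, so $\Delta s=\Delta x=0$, and $\Delta y=0$ because $A$ has rank $m$.

The error of a point is
$$E(x,y,s):=\max\{\operatorname{tr}(x\circ s),\ \|b-\mathcal Ax\|,\ \|c-A^Ty-s\|\},$$
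where any fixed norms may be used for the two residuals. An *$\epsilon$-solution* is a point with $x,s\in K$ and $E(x,y,s)\le\epsilon$.

> **Algorithm 1** (Kheirfam and Wang [8]).
>
> Set $(x,y,s):=(\xi e,0,\xi e)$, $\nu:=1$, $\mu:=\xi^2$.
>
> While $E(x,y,s)>\epsilon$:
> 1. solve (7) and add $(\Delta x,\Delta y,\Delta s)$ to $(x,y,s)$;
> 2. multiply $\mu$ and $\nu$ by $1-\beta$.

By (7), the $k$th iterate $(x^k,y^k,s^k)$ satisfies the two equations in (2) with $\nu_k=(1-\beta)^k$. We put $\mu_k=\nu_k\xi^2$.

## 4. Analysis of the algorithm

Consider one step from a point $(x,y,s)$ that satisfies (2) with $x,s\succ0$. Let $(x^+,y^+,s^+)$ be the new point, and put $\nu^+=(1-\beta)\nu$ and $\mu^+=(1-\beta)\mu$.

From now on, **$T$, $S$ and $v$ are formed with the new parameter $\mu^+$**, and $\delta:=\delta(x,s;\mu^+)$. Put $d_x=T\Delta x$ and $d_s=S\Delta s$. Applying $T$ to the last equation of (7) gives $d_x+d_s=v^{-1}-v$. Define
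$$p=\frac{d_x+d_s}2=\frac{v^{-1}-v}2,\qquad q=\frac{d_x-d_s}2,\qquad h=v+p=\frac{v+v^{-1}}2.$$
Then $\|p\|=\delta$ and $h^2=e+p^2$, and $h\succeq e$ by (1). Therefore
$$Tx^+=h+q\succeq e+q,\qquad Ss^+=h-q\succeq e-q.\tag{8}$$

**Lemma 4.1.** *If $\|q\|<1$, then $x^+,s^+\succ0$, $\langle x^+,s^+\rangle\le\mu^+(r+\delta^2)$, and*
$$4\delta\big(x^+,s^+;(1-\beta)\mu^+\big)^2\le\frac{\delta^2+r\beta^2}{1-\beta}+\frac{\|q\|^4}{1-\|q\|^2}.$$

*Proof.* Since $|\lambda_i(q)|\le\|q\|<1$, we have $e\pm q\succ0$, and (8) gives $x^+,s^+\succ0$. By (4),
$$\langle x^+,s^+\rangle/\mu^+=\|h\|^2-\|q\|^2=r+\delta^2-\|q\|^2.\tag{9}$$
By (5), (8) and Lemma 2.1,
$$\mu^+\langle(x^+)^{-1},(s^+)^{-1}\rangle\le\langle(e+q)^{-1},(e-q)^{-1}\rangle=\sum_{i=1}^r\frac1{1-\lambda_i(q)^2}\le r+\frac{\|q\|^2}{1-\|q\|^2}.\tag{10}$$
Insert (9) and (10) into (6), taken at the parameter $(1-\beta)\mu^+$. The result is the upper bound
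$$\frac{\delta^2+r\beta^2}{1-\beta}-\frac{\|q\|^2}{1-\beta}+\frac{(1-\beta)\|q\|^2}{1-\|q\|^2}.$$
The last two terms add up to at most $-\|q\|^2+\|q\|^2/(1-\|q\|^2)=\|q\|^4/(1-\|q\|^2)$. $\square$

### 4.1. Upper bound for $\|q\|$

**Lemma 4.2.** *We have $\operatorname{tr}(x+s)/\xi\le\langle x,s\rangle/\mu+r$.*

*Proof.* The point $(\tilde x,\tilde y,\tilde s)=\nu(x^0,y^0,s^0)+(1-\nu)(x^*,y^*,s^*)$ also satisfies (2). Hence $\langle x-\tilde x,s-\tilde s\rangle=0$ by (3). Since $\tilde x,\tilde s\succeq\nu\xi e$,
$$\nu\xi\operatorname{tr}(x+s)\le\langle x,\tilde s\rangle+\langle\tilde x,s\rangle=\langle x,s\rangle+\langle\tilde x,\tilde s\rangle.$$
Moreover, $\langle\tilde x,\tilde s\rangle=\nu^2\xi^2r+\nu(1-\nu)\xi\operatorname{tr}(x^*+s^*)\le\nu\xi^2r$. Divide by $\mu=\nu\xi^2$. $\square$

**Lemma 4.3.** *Let $\gamma=\beta/(1-\beta)$ and $\kappa=\sqrt{\nu^+}$. If $\delta<1$, then*
$$\|q\|\le\delta+\frac{\gamma}{1-\delta}\Big(\frac{\langle x,s\rangle}{\mu}+r-2\kappa(r-\sqrt r)\Big).$$

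*Proof.* Put
$$f=\nu^+T(\xi e-x^*),\qquad g=\nu^+S(\xi e-s^*),\qquad z=\nu^+\xi(Te+Se)=\kappa(w^{-1}+w).$$
Then $f,g\succeq0$ and $f+g\preceq z$, so $\|f-g\|\le\|f+g\|\le\|z\|$ by (F1) and Lemma 2.1(i).

We have $r_p^0=-\mathcal A(\xi e-x^*)$ and $r_d^0=A^Ty^*-(\xi e-s^*)$. Thus (7) gives
$$\Delta x+\beta\nu(\xi e-x^*)\in\ker\mathcal A,\qquad\Delta s+\beta\nu(\xi e-s^*)\in\operatorname{range}A^T.$$
Since $\beta\nu=\gamma\nu^+$, it follows from (3) and (4) that $d_x+\gamma f$ and $d_s+\gamma g$ are orthogonal. Their difference and their sum therefore have the same norm, that is, $\|2q+\gamma(f-g)\|=\|2p+\gamma(f+g)\|$. Hence
$$\|q\|\le\delta+\gamma\|z\|.\tag{11}$$

By (1), $z-2\kappa e\succeq0$, so $\|z\|\le\|2\kappa e\|+\operatorname{tr}(z-2\kappa e)=\operatorname{tr}(z)-2\kappa(r-\sqrt r)$. Using (4), then $v=h-p\succeq e-p$, and then this bound, we obtain
$$\frac{\operatorname{tr}(x+s)}{\xi}=\langle v,z\rangle\ge\operatorname{tr}(z)-\delta\|z\|\ge(1-\delta)\|z\|+2\kappa(r-\sqrt r).$$
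Combine this with Lemma 4.2 and (11). $\square$

### 4.2. The value $\beta=1/(20N)$

Fix $\beta=1/(20N)=1/(10r)$, and recall that $r\ge2$. Put $t_k=\min\{k/r,1\}$.

**Lemma 4.4.** *Every iterate of Algorithm 1 satisfies*
$$x^k,s^k\succ0,\qquad\frac{\langle x^k,s^k\rangle}{\mu_k}\le r+\frac{t_k}{200},\qquad\delta(x^k,s^k;\mu_{k+1})^2\le\frac{t_{k+1}}{200}.$$

*Proof.* For $k=0$ we have $\langle x^0,s^0\rangle=r\mu_0$, and (6) gives $\delta(x^0,s^0;\mu_1)^2=r\beta^2/(4(1-\beta))\le1/(200r)$.

Let $k\ge1$, assume the claim for $k-1$, and consider the $k$th step. With $\sigma=t_k^{1/4}\in(0,1]$, the induction hypothesis gives $\delta\le\sigma/14$ and $\langle x,s\rangle/\mu\le r+\sigma/200$. Also
$$\kappa(r-\sqrt r)\ge r(1-\sigma).$$
For $k\ge r$ this is clear, since $\sigma=1$. For $k<r$ it follows by multiplying the two inequalities
$$r-\sqrt r\ge r(1-\sigma^2),\qquad\kappa\ge\nu_k\ge1-k\beta=1-\frac{\sigma^4}{10}\ge\frac1{1+\sigma}.$$
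As $\gamma=1/(10r-1)$, Lemma 4.3 now yields
$$\|q\|\le\sigma\Big(\frac1{14}+\frac{14}{13}\cdot\frac{2r+0.005}{10r-1}\Big)\le\sigma\Big(\frac1{14}+\frac{14}{13}\cdot\frac{4.005}{19}\Big)<0.3\,\sigma.$$
Hence $\|q\|<1$ and $\|q\|^4/(1-\|q\|^2)\le0.0081\,t_k/0.91<0.009\,t_k$.

Lemma 4.1 gives the first two assertions, because $\delta^2\le t_k/200$. For the third, note that $t_{k+1}\ge2/r$, so $r\beta^2=1/(100r)\le t_{k+1}/200$. Since $1-\beta\ge19/20$ and $t_k\le t_{k+1}$, Lemma 4.1 gives
$$4\delta(x^k,s^k;\mu_{k+1})^2\le\Big(\frac{20}{19}\cdot\frac1{100}+0.009\Big)t_{k+1}<\frac{4t_{k+1}}{200}.\qquad\square$$

### 4.3. Complexity of the algorithm

**Theorem 4.5.** *Let $A$ have full row rank, and let $\xi>0$ satisfy $x^*+s^*\preceq\xi e$ for some optimal solution $(x^*,y^*,s^*)$ of (P) and (D), in the sense of Subsection 3.1. Put*
$$M=\max\{\operatorname{tr}(x^0\circ s^0),\ \|r_p^0\|,\ \|r_d^0\|\}.$$
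*Then Algorithm 1 with $\beta=1/(20N)$ is well defined. For $0<\epsilon<M$, it returns an $\epsilon$-solution after at most*
$$\Big\lceil20N\log\frac M\epsilon\Big\rceil$$
*iterations. For $\epsilon\ge M$, the starting point is an $\epsilon$-solution.*

*Proof.* By Lemma 4.4, all iterates are interior, so every step is defined. After $k$ steps the residuals have been multiplied by $(1-\beta)^k\le\exp(-k\beta)$. Since $t_k/(200r)\le k\beta^2/2$ and $\log(1-\beta)\le-\beta-\beta^2/2$, Lemma 4.4 also gives
$$\operatorname{tr}(x^k\circ s^k)\le r\xi^2(1-\beta)^k\Big(1+\frac{k\beta^2}2\Big)\le r\xi^2\exp(-k\beta).$$
Here $r\xi^2=\operatorname{tr}(x^0\circ s^0)$. Thus $E(x^k,y^k,s^k)\le M\exp(-k\beta)$, which is at most $\epsilon$ as soon as $k\ge20N\log(M/\epsilon)$. $\square$

**Remark 1.** The rounding, which is implicit in [8], is unavoidable, because one step is needed however close $\epsilon<M$ is to $M$. The factors $t_k$ and the term $2\kappa(r-\sqrt r)$ serve only to obtain the exact count. If one sets $t_k\equiv1$ and drops that term, the same induction gives $\langle x^k,s^k\rangle\le r\mu_{k-1}$ for $k\ge1$, which costs one more iteration. Some estimate of this kind is needed, since by (9) the gap need not shrink by exactly the factor $1-\beta$.

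**Remark 2.** The algorithm in [8] lists a proximity threshold $\tau$, which its loop does not use. Adding (9) and (10) gives $4\delta(x^k,s^k;\mu_k)^2\le0.005+0.009$ for $k\ge1$. Hence all iterates satisfy $\delta(x^k,s^k;\mu_k)<1/16$.

**Remark 3.** We could not reproduce the numerical check in [8, Subsection 4.2]. For $N=1$ and $\beta=1/20$, the right-hand side of [8, (16)] is about $0.225$ even at zero proximity. Then [8, Lemma 4.4] bounds the new proximity only by about $0.136$, rather than by the stated $0.0613$. The proof above confirms the constant $20N$ independently of that check.

## 5. Conclusion

The iteration bound of Kheirfam and Wang follows from the order comparison (8), orthogonality, and one induction. The argument uses only the spectral theorem, (F1)–(F3) and $r\ge2$. Under the same assumptions on the data and on $\xi$, it therefore applies to any symmetric cone of rank $r\ge2$, with $\beta=1/(10r)$ and the bound $\lceil10r\log(M/\epsilon)\rceil$.
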